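# SWITCHING OFF THE AUDITS: FIXED-TIME PROOFS FOR SEQUENTIAL MONITORING WITH SELECTIVE FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random audits can reveal whether a system that stops early still agrees with its full computation. Anonymous (2026) prove that a likelihood-ratio alarm built on such audits controls false alarms, and that its expected delay is bounded inversely in the audit rate. This note gives a simpler proof, with the same assumptions and constants. The only probabilistic fact needed about the audits remains true when they are switched off after the alarm. Once this is done, both guarantees follow from expectations at a fixed time. Markov's inequality gives false-alarm control, and linearity of expectation gives the delay bound. Ville's inequality and the stopped-sum argument are no longer needed. The same reduction, with one line of power series, also proves the paper's anytime cumulative-risk bound. The ingredients are classical, and the contribution is a shorter, self-contained derivation.

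## 1 INTRODUCTION

A system that answers before finishing its computation never learns whether finishing would have changed the answer. Anonymous (2026), called *the source* below, recover this information by completing a random selection of cases. Their main result, Theorem 1, concerns an alarm that rings when a mixture of likelihood ratios reaches $1/\delta$. If the disagreement risk stays within target, the alarm rings with probability at most $\delta$. If the risk rises far enough, its expected delay has an explicit bound.

The source handles the random alarm time separately for each claim. For false alarms it cites Ville's inequality. For the delay it stops a log-likelihood sum at a shifted, truncated alarm time and derives a Wald-type inequality.

The random time can instead be removed once, at the level of the audit coins. Audit rates may already depend on the past, and the past determines whether the alarm has rung. Setting the rate to zero afterwards leaves the alarm time unchanged and freezes the likelihood ratios and their logarithms together.

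**Contributions.** **(1)** Both parts of the source's Theorem 1 are derived from one identity and one reduction, using no cited theorem beyond Markov's inequality (§4.1–4.2).

**(2)** The source's other main-text theorem, the cumulative-risk bound, is proved without its supermartingale lemma, an imported exponential inequality or a separate union bound (§4.3).

Section 5 compares the proofs step by step. Appendix A contains them in full.

## 2 RELATED WORK

**Stopping and drift.** The maximal inequality for nonnegative supermartingales is due to Ville (1939). Treating stopping as a decision to stake nothing further is the classical idea behind optional stopping (Doob, 1953). The reduction used here applies that idea to the audit coins. Bounding an expected sample size by threshold plus overshoot, divided by drift, goes back to Wald (1945); see also Lorden (1970). The closest elementary argument is the proof of the additive drift theorem in Lengler (2018, Theorem 1), credited there to Lengler and Steger. It freezes a process at its hitting time and sums tail probabilities, as the delay calculation below does.

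**Sequential risk monitoring.** Shin et al. (2024, Remark 2.7) note that summable restart weights control the probability of any false alarm. Gauthier et al. (2026, Theorems 3.4 and F.5) bound a likelihood-ratio detection time and pass to mixtures by keeping one component. For selectively labelled losses, Cao (2026) uses the linear form of the likelihood-ratio factor and expresses its log-growth as a difference of divergences. These devices all appear below.

**Empirical-Bernstein bounds.** The source's cumulative bound applies the argument of Howard et al. (2021, Theorem 4) to the estimator of Zrnić & Candès (2024). That argument rests on an inequality of Fan et al. (2015), usually derived from the monotonicity of $(\log(1+x)-x)/x^2$ (Waudby-Smith & Ramdas, 2024). On the range needed here, a termwise comparison of power series suffices. Martinez-Taboada & Ramdas (2025, Lemma B.1) make this comparison for arguments of one sign.

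## 3 PROBLEM SETUP AND AUDITED FEEDBACK

**Setup.** The model and notation are the source's. Let $\mathcal F_i$ be the observed history through subject $i$, and write $\mathbb E_{i-1}=\mathbb E[\,\cdot\mid\mathcal F_{i-1}]$. A stopping rule chosen from the past inspects a prefix of subject $i$ and proposes an output. The loss $L_i\in\{0,1\}$ indicates whether this proposal differs from the completed output by more than a tolerance. For an early stop, $L_i$ is seen only if the subject is audited.

**Risk targets and scope.** Put

$$R_i=\mathbb E_{i-1}[L_i],\qquad \bar R_t=\frac1t\sum_{i\le t}R_i .$$

These are the source's $R_i(\lambda_i)$ and $\bar R_t^{\mathrm{dep}}$. Fix $\alpha,\delta\in(0,1)$. The null hypothesis $H_0$ says that $R_i\le\alpha$ for all $i$. Subjects may be dependent, and their distribution and the deployed rule may change over time.

## 4 MONITORING AT A FIXED TIME

### 4.1 SWITCHING OFF THE AUDITS

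The alarm uses subject $i$ when a coin $B_i$ equals one. Given $\mathcal F_{i-1}$, this coin is independent of the subject and has an $\mathcal F_{i-1}$-measurable success probability $\bar p_i$. Both $B_i$ and $B_iL_i$ are $\mathcal F_i$-measurable. Conditional independence gives

$$\mathbb E_{i-1}[B_i\,h(L_i)]=\bar p_i\,h(R_i)\qquad\text{for every affine function }h. \tag{1}$$

This is the only property of the coins' law that the proof uses. It survives multiplying $B_i$ and $\bar p_i$ by the indicator of an event in $\mathcal F_{i-1}$, such as "the alarm has not yet rung". The multiplication takes place only in the analysis. The probability space, filtration and losses stay the same.

### 4.2 FALSE ALARMS AND DETECTION DELAY

Fix alternatives $\alpha<r_1<\dots<r_G<1$, positive integer restart times $s_u$, and weights $w_u\ge0$ of total at most one. With empty products equal to one, define

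$$\mathrm{LR}_g(L)=\Big(\frac{r_g}{\alpha}\Big)^{L}\Big(\frac{1-r_g}{1-\alpha}\Big)^{1-L},\qquad M_t=\sum_u\frac{w_u}{G}\sum_{g=1}^G\ \prod_{i=s_u}^{t}\mathrm{LR}_g(L_i)^{B_i}.$$

The alarm time is $\tau=\inf\{t\ge1:M_t\ge1/\delta\}$. Let $\mathrm{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, with $0\log0=0$.

**Theorem 1** (Anonymous, 2026, Theorem 1)**.**

*(i) If $H_0$ holds, then $(M_t)$ is a nonnegative supermartingale, $M_0\le1$, and $\Pr(\tau<\infty)\le\delta$.*

*(ii) Let $s$ be a fixed time, $r\in(\alpha,1]$ and $p>0$. Assume that $R_i\ge r$ and $\bar p_i\ge p$ on $\{\tau\ge i\}$ whenever $i\ge s$. Denote by $s'$ the earliest restart with $s'\ge s$, and assume that its weight $w'$ is positive. Then each $g$ with $I_g=\mathrm{kl}(r,\alpha)-\mathrm{kl}(r,r_g)>0$ gives*

$$\mathbb E[(\tau-s')^+]\le\frac{\log(G/(\delta w'))+\log(r_g/\alpha)}{p\,I_g}.$$

With the audits switched off, the capital $M_t$ stays at or above $1/\delta$ once it gets there. Markov's inequality then gives the false-alarm bound. Each log-likelihood sum can move only while it lies below a fixed level, so it is bounded above at all times. Its mean grows by at least $pI_g\Pr(\tau\ge i)$ at step $i$, and summing these increments gives the delay bound.

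### 4.3 CUMULATIVE RISK

For estimation, audits may depend on the current prefix. Let $\mathcal H_i\supseteq\mathcal F_{i-1}$ be the information available just before the audit. Fix $p_{\min}>0$, and let $p_i\in[p_{\min},1]$ and a loss prediction $f_i\in[0,1]$ be $\mathcal H_i$-measurable. Given $\mathcal H_i$, the completion indicator $A_i$ is Bernoulli$(p_i)$ and independent of the unseen stages, hence of $L_i$. Set

$$Z_i=f_i+\frac{A_i}{p_i}(L_i-f_i),\qquad \ell=1-\frac1{p_{\min}},\qquad \omega=\frac2{p_{\min}}-1 .$$

The variable $Z_i$ is $\mathcal F_i$-measurable. For $\mathcal F_{i-1}$-measurable centres $c_i\in[0,1]$, put

$$\bar Z_t=\frac1t\sum_{i\le t}Z_i,\qquad V_t=\sum_{i\le t}\Big(\frac{Z_i-\ell}{\omega}-c_i\Big)^2,\qquad \psi(\nu)=-\log(1-\nu)-\nu .$$

**Theorem 2** (Anonymous, 2026, Theorem 2)**.** *For any fixed nonempty finite set $\mathcal V\subset(0,1)$, the following event has probability at least $1-\delta$:*

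$$\bar R_t\le\bar Z_t+\omega\min_{\nu\in\mathcal V}\frac{\log(|\mathcal V|/\delta)+\psi(\nu)V_t}{\nu t}\qquad\text{for all }t\ge1 .$$

The proof divides linear betting factors by their own conditional means, so their products have mean one by construction. A failure of the bound forces the average of these products above $1/\delta$. Switching off keeps it there.

## 5 COMPARISON OF PROOFS

Table 1 lists the changes from Appendix A of the source.

**Table 1:** Steps in the two sets of proofs.

| Step | Source | This note |
|---|---|---|
| Theorem 1: one-step means | Separate calculations for the factor and its logarithm | Two instances of (1) |
| Theorem 1: false alarms | Ville's inequality, cited | Markov's inequality at time $n$ |
| Theorem 1: accumulated drift | Wald-type inequality at the random index $(\tau-s'+1)^+\wedge n$ | Linearity over a fixed range |
| Theorem 1: overshoot | Checked before the alarm, at the alarm, and for an alarm preceding $s'$ | The sum moves only from below a fixed level |
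| Theorem 2: scalar inequality | Fan et al. (2015), cited | One series comparison |
| Theorem 2: probability bound | Supermartingale lemma, Ville's inequality, union bound | Markov's inequality for one mean-one variable |

One could also make the source's proof of Theorem 1 self-contained by inserting the standard proof of Ville's inequality, or derive its delay bound from the elementary drift argument of §2. Either route stops two processes separately, the capital and the log-likelihood sum. Both are functions of the same coins, so a single change to the coins replaces both arguments.

**Can the overshoot step be removed too?** The bound is false without its overshoot term. Take $G=1$, one restart $s'=1$ of weight one, $L_i\equiv1$ and $\bar p_i\equiv p$. Then $r=1$ and $I_1=a$, where $a=\log(r_1/\alpha)$. Choose $\log(1/\delta)=ka+\varepsilon$ with an integer $k\ge0$ and $0<\varepsilon<a$. The alarm rings at the $(k+1)$-th selection, so $\mathbb E[\tau]=(k+1)/p$ and

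$$p\,I_1\,\mathbb E[\tau-1]=\log(1/\delta)+a-\varepsilon-ap .$$

Letting $\varepsilon,p\downarrow0$ shows that the coefficient of $\log(r_g/\alpha)$ in Theorem 1 cannot be reduced.

## 6 DISCUSSION

Allowing audit rates to depend on the past is what shortens the proof. An identity that holds for all such rates already covers stopping at the alarm.

**Guarantee scope.** Both theorems are proved at full strength. This includes dependent subjects, adaptive rules and audit rates, and countably many restarts. The delay bound assumes nothing about risks or rates after the alarm, so it permits immediate fallback to full completion. The source's impossibility result, information lower bound and optional stationary selector are not reproved.

**Limitations.** The source's proofs are already short, and the delay bound still rests on Wald's balance of drift and overshoot. The simplification consists of the removed steps and prerequisites in Table 1. No new probabilistic principle is claimed.

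## AI USE STATEMENT

This note was written by an AI system. Its proofs have not been machine-checked.

## A PROOFS

Every process below is bounded at each fixed time, so its expectations exist.

**Proof of Theorem 1.** Checking $B_i,L_i\in\{0,1\}$ gives

$$\mathrm{LR}_g(L_i)^{B_i}=1+\frac{r_g-\alpha}{\alpha(1-\alpha)}\,B_i(L_i-\alpha).$$

Under $H_0$, this positive factor has conditional mean at most one by (1). Hence $M_t$ is a nonnegative supermartingale, with $M_0=\sum_uw_u\le1$.

*Switching off.* The remaining claims concern only $\tau$. Multiply $B_i$ and $\bar p_i$ by the $\mathcal F_{i-1}$-measurable indicator $\mathbf 1\{\tau\ge i\}$. This preserves (1), and therefore the preceding paragraph. It changes nothing through time $\tau$, so it also preserves $\tau$ and the hypotheses of (ii). We may thus assume that $B_i=\bar p_i=0$ for $i>\tau$.

(i) Now $\{\tau\le n\}=\{M_n\ge1/\delta\}$. By Markov's inequality, this event has probability at most $\delta\,\mathbb E[M_n]\le\delta$. Let $n\to\infty$.

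(ii) Put

$$h(x)=x\log\frac{r_g}{\alpha}+(1-x)\log\frac{1-r_g}{1-\alpha},\qquad S_n=\sum_{i=s'}^nB_i\,h(L_i),\qquad b=\log\frac{G}{\delta w'}>0 .$$

The function $h$ is affine and increasing, with $h(L_i)=\log\mathrm{LR}_g(L_i)$ and $h(r)=I_g$.

If $i\ge s'$ and $B_i=1$, then $\tau\ge i$, so $(w'/G)\,e^{S_{i-1}}\le M_{i-1}<1/\delta$. Thus $S$ starts at zero, moves only when it is below $b$, and rises by at most $h(1)>0$ per move. It therefore never exceeds $b+h(1)$. By (1),

$$b+h(1)\ \ge\ \mathbb E[S_n]\ =\ \sum_{i=s'}^n\mathbb E[\bar p_i\,h(R_i)]\ \ge\ p\,I_g\sum_{i=s'}^n\Pr(\tau\ge i).$$

As $n\to\infty$, the last sum increases to $\mathbb E[(\tau-s'+1)^+]\ge\mathbb E[(\tau-s')^+]$. Since $h(1)=\log(r_g/\alpha)$, this is the claim. □

**Proof of Theorem 2.** The variable $Z_i$ equals $f_i$ or $L_i/p_i-(1/p_i-1)f_i$, so it lies in $[\ell,\ell+\omega]$. Given $\mathcal H_i$ and $L_i$, its mean is $L_i$, so $\mathbb E_{i-1}[Z_i]=R_i$. Put

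$$\xi_i=c_i-\frac{Z_i-\ell}{\omega}\in[-1,1],\qquad m_i=\mathbb E_{i-1}[\xi_i].$$

Then $\xi_i-m_i=(R_i-Z_i)/\omega$. The claimed bound fails at time $t$ exactly when some $\nu\in\mathcal V$ satisfies

$$\sum_{i\le t}\big[\nu(\xi_i-m_i)-\psi(\nu)\xi_i^2\big]>\log(|\mathcal V|/\delta). \tag{2}$$

*Switching off.* Let $\sigma\le\infty$ be the first failure time. Multiply $\xi_i$ and $m_i$ by the $\mathcal F_{i-1}$-measurable indicator $\mathbf 1\{\sigma\ge i\}$. We still have $m_i=\mathbb E_{i-1}[\xi_i]$. On $\{\sigma\le n\}$, inequality (2) now holds at $t=n$ for some $\nu$.

For $|x|\le1$,

$$\nu x-\log(1+\nu x)=\sum_{k\ge2}\frac{(-\nu x)^k}{k}\le x^2\sum_{k\ge2}\frac{\nu^k}{k}=\psi(\nu)\,x^2 .$$

Together with $\log(1+\nu m_i)\le\nu m_i$, this bounds the $i$-th summand of (2) by $\log\frac{1+\nu\xi_i}{1+\nu m_i}$. On $\{\sigma\le n\}$, therefore,

$$Q_n:=\frac1{|\mathcal V|}\sum_{\nu\in\mathcal V}\ \prod_{i\le n}\frac{1+\nu\xi_i}{1+\nu m_i}>\frac1\delta .$$

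Each factor is positive and has conditional mean one, so $\mathbb E[Q_n]=1$. Markov's inequality gives $\Pr(\sigma\le n)\le\delta$. Let $n\to\infty$. □
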